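# Prescribing Restricted Isometry Constants Exactly at the Size of Random Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random $n\times N$ matrix meets given upper bounds $d_2,\dots,d_k$ on its restricted isometry constants (RICs) once $n$ exceeds a multiple of $\max_j j\log(eN/j)/d_j^2$. We show that the same number of rows, up to a constant factor, allows the first $k$ RICs to be prescribed exactly. The prescribed sequence may be any nondecreasing sequence in $[0,1)$ with $d_2>0$ whose increments stay a fixed fraction below the largest that a matrix permits. The constant factor depends only on this margin, and $N>n$ is arbitrary. The margin cannot be dropped: without it, the number of rows needed in the worst case is $k^2/4+O(k)$.**

***Index Terms*—Compressed sensing, decay rates, randomized rounding, restricted isometry constants**

## I. Introduction

Compressed sensing [1], [2] seeks to recover a sparse vector from a small number of linear measurements. Many of its guarantees are expressed through the following quantities of Candès and Tao [1]. A vector is *$j$-sparse* if it has at most $j$ nonzero entries.

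**Definition 1.** For a real matrix $A$, the *restricted isometry constant* $\delta_j^A$ is the least $\delta\ge0$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $j$-sparse $x$.

For instance, $\ell_1$-minimization recovers all $k$-sparse vectors if $\delta^A_{tk}<\sqrt{1-1/t}$ for some $t\ge4/3$, and this bound is sharp [3]. Such conditions involve different orders, so comparing them requires knowing how $\delta_j^A$ can vary with $j$ among matrices of a useful size. The benchmark for size comes from random matrices.

**Theorem 1.** (see [4, Thm. 9.2]) *There is an absolute constant $C$ such that, for $\delta,p\in(0,1)$, an $n\times N$ matrix $B$ with independent symmetric entries $\pm n^{-1/2}$ has $\delta_j^B\le\delta$ with probability at least $1-p$, provided $n\ge C\delta^{-2}\big(j\log(eN/j)+\log(2/p)\big)$.*

Upper bounds on the growth of $\delta_j^A$ are given in [4, Ch. 6], [5] and [6]. For normalized columns there is the following bound.

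**Theorem 2.** (Koiran, Zouzias [7]) *If $\delta_1^A=0$, then $\delta_j^A/(j-1)$ is nonincreasing for $j\ge2$.*

In the opposite direction, one extra row and column can remove almost all decay as $j$ decreases.

**Theorem 3.** (Blanchard, Cartis, Tanner [8, Thm. 8]) *From any $(n-1)\times(N-1)$ matrix $B$ with $\delta_k^B<1$ one can build an $n\times N$ matrix whose first $k$ RICs all lie in $[\delta_{k-1}^B,\delta_k^B]$.*

Theorem 3 confines the constants to an interval but does not let us choose them. The extremal examples of [3], [9] are tuned to one order, and exact formulas at every order, such as the recent ones for block RICs in [10], concern particular families. We know of no earlier result that prescribes a general sequence of RICs at the size given by Theorem 1.

This paper proves such a result for sequences whose growth is bounded away from the fastest possible, and shows that this restriction is needed. Section II states and discusses the results, and Section III proves them.

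## II. Main Results

Throughout, $k\ge2$. We say that $A$ *attains* $d=(d_1,\dots,d_k)$ if $\delta_j^A=d_j$ for all $1\le j\le k$.

**Definition 2.** Let $\eta\in[0,1]$. A sequence $0\le d_1\le\dots\le d_k<1$ with $d_2>0$ is *$\eta$-admissible* if, for $2\le j<k$,

$$d_{j+1}-d_j\le(1-\eta)\Delta_j,\qquad\text{where }\ \Delta_j:=\min\Big\{\frac{d_j+d_1}{j-1},\frac{d_j+d_2}{j}\Big\}.\tag{1}$$

An elementary extension of the averaging argument behind Theorem 2 shows that (1) with $\eta=0$ is unavoidable.

**Proposition 4.** *If $\delta_2^A>0$ and $\delta_k^A<1$, then $(\delta_1^A,\dots,\delta_k^A)$ is $0$-admissible.*

An $\eta$-admissible sequence need not be smooth or concave. It may stall and resume its growth at any set of orders. Our first theorem replaces the interval of Theorem 3 by exact values.

**Theorem 5.** *Let $\eta\in(0,1]$, let $d$ be $\eta$-admissible, and put*

$$\nu=\max_{2\le j\le k}\ j\log(ek/j)\,(d_k/d_j)^2.$$

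*Then $d$ is attained by a square matrix $D$ of order at most $C(\eta)\nu$. Hence, if $B$ is any matrix with $\delta_j^B\le d_j$ for $1\le j\le k$, then $\begin{bmatrix}B&0\\0&D\end{bmatrix}$ attains $d$.*

When the constants lie in a narrow range, say $d_k\le2d_2$, we have $\nu\le4k$. Linear order is then the best possible in general, since $\delta_k^D>\delta_{k-1}^D$ requires $k$ columns. Taking $B$ at random gives the main result.

**Theorem 6.** *For each $\eta\in(0,1]$ there is $C'(\eta)$ with the following property. If $d$ is $\eta$-admissible, $k\le n<N$, and*

$$n\ \ge\ C'(\eta)\max_{2\le j\le k}\frac{j\log(eN/j)}{d_j^2},\tag{2}$$

*then some $n\times N$ matrix $A$ has $\delta_j^A=d_j$ for every $1\le j\le k$.*

Apart from the constant, (2) is what Theorem 1 asks for the inequalities $\delta_j\le d_j$. The value $d_1=0$ is allowed, in which case $A$ has unit norm columns.

**Corollary 7.** *For each $\eta\in(0,1]$ there is $C''(\eta)$ with the following property. Let $d$ be $\eta$-admissible, with $d_j\ge\eta\sqrt{j\log(ek/j)/k}$ for $2\le j\le k$. Then $d$ is attained by an $n\times N$ matrix whenever $k\le n<N$ and $n\ge C''(\eta)\,k\log(eN/k)$.*

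This includes the regime in which $k$, $n$ and $N$ are proportional. For $d_k\le1/2$ the number of rows has optimal order, because $\delta_k^A\le1/2$ alone forces $n\ge ck\log(eN/k)$ [4, Cor. 10.8].

At $\eta=0$ the cost of exact values is of a different order.

**Theorem 8.** *Let $k\ge4$ and $r_k=\lfloor(k+1)^2/4\rfloor$.*

*(a) Every $0$-admissible sequence is attained by a square matrix of order $r_k$.*

*(b) Some $0$-admissible sequence is attained by no matrix with fewer than $r_k-3$ rows.*

*(c) If $4$ divides $k$, some $0$-admissible sequence with values in $[0.1,0.3]$ is attained by no matrix with fewer than $3k^2/16$ rows.*

By (c), Theorems 5 and 6 are false for $\eta=0$, even for constants in a fixed range.

## III. Proofs of Main Results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $Z_T$ for the rows of $Z$ indexed by $T$, and $C,c$ for positive absolute constants. For symmetric $H$, let $\|H\|_{(m)}$ be the largest norm of a principal submatrix of order at most $m$. Then $\delta_m^A=\|A^TA-I\|_{(m)}$. For a direct sum, $\|\cdot\|_{(m)}$ is the maximum over the summands. To attain $d$, it suffices to find $H$ with $\|H\|<1$ and $\|H\|_{(m)}=d_m$ for $m\le k$, and to take $(I+H)^{1/2}$.

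**Proof of Proposition 4.** Write $\delta_j=\delta_j^A$, and let $j\ge3$ with $\delta_j>\delta_{j-1}$. For a suitable sign in $H=\pm(A^TA-I)$, some unit vector $x$ with support $S$ of size exactly $j$ has $x^THx=\delta_j$. Put $\alpha=\sum_pH_{pp}x_p^2$, and define $\beta$ by $\delta_j=\alpha+(j-1)\beta$. Clearly $|\alpha|\le\delta_1$.

Consider the vectors $x-x_pe_p$ for $p\in S$, and the vectors $x_pe_p-x_qe_q$ for $p<q$ in $S$. In each family the squared norms sum to $j-1$. The values of the quadratic form of $H$ sum to $(j-1)(\alpha+(j-2)\beta)$ and $(j-1)(\alpha-\beta)$, respectively. Hence

$$\alpha+(j-2)\beta\le\delta_{j-1},\qquad \alpha-\beta\ge-\delta_2.\tag{3}$$

It follows that $\delta_j-\delta_{j-1}\le\beta$, that $(j-2)\beta\le\delta_{j-1}+\delta_1$, and that $(j-1)\beta\le\delta_{j-1}+\delta_2$. ∎

Low orders will be handled by matrices with constant off-diagonal entries. Such matrices are also extremal in the related study of locally positive semidefinite matrices [11].

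**Lemma 9.** *For every $0$-admissible $d$ there is a symmetric $H$ of order $\lfloor(k+1)^2/4\rfloor$ with $\|H\|=d_k$ and $\|H\|_{(m)}=d_m$ for $m\le k$.*

**Proof.** By (1), both ratios defining $\Delta_j$ are nonincreasing in $j\ge2$. In particular $\Delta_j\le d_2$. Fix $2\le j<k$ and put $\ell(m)=d_j-(j-m)\Delta_j$. This function equals either $(m-1)\Delta_j-d_1$ or $m\Delta_j-d_2$, according to which ratio is smaller. Therefore

$$-d_2\le\ell(0)\le0,\qquad -d_1\le\ell(1)\le0,\qquad -d_1\le\ell(m)\le d_m\quad(2\le m\le j).$$

The $m\times m$ matrix $E_m=\ell(0)I+\Delta_j\mathbf 1\mathbf 1^T$ has eigenvalues $\ell(m)$ and, if $m\ge2$, $\ell(0)$. So $\|E_m\|\le d_m$ for $m\le j$, with equality at $m=j$, while $\|E_{j+1}\|\ge d_j+\Delta_j\ge d_{j+1}$.

Every convex combination of $E_j\oplus E_1$ and $E_{j+1}$ thus has $\|\cdot\|_{(m)}\le d_m$ for $m\le j$, with equality at $m=j$. By continuity, one of them has norm $d_{j+1}$. This block, of order $j+1$, realizes the orders $j$ and $j+1$ and exceeds no $d_m$.

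The block with diagonal $d_1,d_1$ and off-diagonal entries $d_2-d_1$ realizes orders 1 and 2, and the block $(d_1)$ realizes order 1. Take the direct sum of the blocks of orders $k,k-2,k-4,\dots$ ∎

To do better, we fit a linear number of sparse eigenvectors into a space of linear dimension. They must be exactly orthogonal. None of their nonzero entries may be small, since deleting a small entry would spoil the constant of the preceding order.

The next lemma removes small entries while preserving linear constraints. Freezing coordinates along a martingale is an idea from discrepancy theory, notably the walks of [12], [13]. The way we show that the process does not stall is related to the use of uncertainty principles in [14].

A random vector $z$ is *$b$-subgaussian* if $\mathbb Ee^{\langle x,z\rangle}\le e^{b^2\|x\|^2/2}$ for all $x$.

**Lemma 10.** *Let $\mathcal W\subset\mathbb R^R$ be a subspace. Starting from a given $z\in\mathbb R^R$ and $\Phi=\emptyset$, repeat the following while some coordinate $p$ has $|z_p|<1$, taking the first such $p$.*

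1. *Let $h$ be the shortest vector in $\mathcal W$ with $h_\Phi=0$ and $h_p=1$. If there is none, or if $\|h\|^2>2$, stop and declare failure.*
2. *Replace $z$ by $z+\zeta h$, where the random variable $\zeta$ has mean zero and $z_p+\zeta\in\{-1,1\}$. Add $p$ to $\Phi$.*

*The process stops with $|z_p|=1$ for all $p\in\Phi$. Whether or not it fails, the total displacement lies in $\mathcal W$ and is $\sqrt2$-subgaussian.*

**Proof.** Coordinates in $\Phi$ never move again, so there are at most $R$ steps. If $h'$ is used after $h$, then every $h+sh'$ satisfies the constraints defining $h$, and minimality gives $h\perp h'$. Thus $\sum_h\langle x,h\rangle^2\le2\|x\|^2$ along every run.

Each $\zeta$ ranges over an interval of length 2. By Hoeffding's lemma, $\exp\big(\sum\zeta\langle x,h\rangle-\frac12\sum\langle x,h\rangle^2\big)$ is a supermartingale, and the claim follows. ∎

Call a random $M\times L$ matrix $Z$ *$b$-sequential* if its columns are generated in order and each is $b$-subgaussian conditionally on the past. Then $x^TZy$ is $b$-subgaussian for fixed unit vectors $x,y$. Using $1/4$-nets, of size at most $9^s$ in dimension $s$, each of the following holds with probability at least $1-e^{-t}$, for fixed $t>0$ and $m\le M$:

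$$\|Z\|\le5b\sqrt{M+L+t},\qquad \max_{|T|\le m}\|Z_T\|\le5b\sqrt{L+2m\log(eM/m)+t}.\tag{4}$$

It is important in the next lemma that $b$ does not depend on $\gamma$.

**Lemma 11.** *There is an absolute constant $b$, and for each $\gamma\in(0,1)$ a number $\theta\in(0,\gamma)$, such that the following holds. Let $K,L$ and $k_1,\dots,k_L\in[0.4K,0.6K]$ be integers, with $1\le L\le\theta K$. There is a $b$-sequential $M\times L$ matrix $Z$, where $M=M(\gamma,K)\in[K,C\gamma^{-2}K]$, such that with probability at least $1-1/K$:*

*(i) its columns $z_i$ are orthogonal, $z_i$ has exactly $k_i$ nonzero entries, all of modulus at least $1$, and $\|z_i\|^2\le k_i+\gamma K$;*

*(ii) the supports of two distinct columns share at most $\gamma K$ indices;*

*(iii) for all $|T|\le K$, the off-diagonal part of $Z_T^TZ_T$ has norm at most $\gamma K$.*

**Proof.** Fix an absolute $c_0\in(0,1)$ with $2c_0\log(e/c_0)\le1/5000$. Put

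$$\kappa=\sqrt{c_0}/10,\qquad a=26/\kappa,\qquad \rho=\gamma/(4a^2),\qquad R=\lceil\rho K\rceil .$$

By choosing $\theta$ small, we may assume that $K$ is large and $L/K$ is small in terms of $\gamma$. We construct $Z=\begin{bmatrix}U\\F\end{bmatrix}$, where $U$ is sparse and $F$ has $R$ rows.

*Step 1: the sparse part.* Let $\tau=\rho/6$ and $q=\lceil\tau^{-2}\rceil$. In a $K\times q$ grid, form a set $P_i$ by choosing one random cell in each of the first $k_i-R$ rows. By Chernoff's bound, two of these sets share more than $2K/q$ cells with probability at most $e^{-K/(3q)}$. We may therefore fix sets whose pairwise intersections all have size at most $2K/q\le\rho K$. Let the column $u_i\in\mathbb R^{qK}$ of $U$ carry independent random signs on $P_i$ and vanish elsewhere.

For a unit $y\in\mathbb R^L$ put $Q_p=\sum_{i\ne l}y_iy_lU_{pi}U_{pl}$. These variables are independent, and $\sum_p\mathbb EQ_p^2\le4K/q$. Their subexponential norms are bounded by an absolute constant, since $|Q_p|\le1+(Uy)_p^2$.

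Because $(s-\tau)_+\le s^2/(4\tau)$, the sum $\sum_p(|Q_p|-\tau)_+$ has mean at most $\tau K$. By Bernstein's inequality [15, Prop. 5.16], it exceeds $2\tau K$ with probability at most $2e^{-c\tau^2K/q}$. Outside that event, $\sum_{p\in T}|Q_p|\le3\tau K$ for all $|T|\le K$ simultaneously. A union bound over a $1/4$-net of $9^L$ vectors $y$ gives, except with probability exponentially small in $K$,

$$\|\operatorname{offdiag}(U_T^TU_T)\|\le\rho K\qquad\text{for all }|T|\le K.\tag{5}$$

*Step 2: the dense part.* We generate the columns $(u_i,f_i)$ in order. Let $U_<,F_<$ denote the first $i-1$ columns of $U,F$. Call step $i$ *regular* if $i=1$, or if

$$\sigma_{\min}(F_<)\ge a\sqrt R/2\qquad\text{and}\qquad\|(U_<)_{P_i}\|\le\sqrt{2R}.$$

This depends only on the past. Draw $u_i$ and an independent uniform sign vector $\xi_i\in\{\pm1\}^R$. At a regular step, take the Gram–Schmidt factorization $F_<=O_<G_<$ and put

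$$y_i=aO_<^T\xi_i+G_<^{-T}U_<^Tu_i .$$

Apply Lemma 10 to $a\xi_i-O_<y_i$ with $\mathcal W=\ker F_<^T$. Call the displacement $\tilde e_i$ and the result $f_i$. Then

$$F_<^Tf_i+U_<^Tu_i=0.\tag{6}$$

At an irregular step put $y_i=0$, $\tilde e_i=0$ and $f_i=a\xi_i$.

Pad each $y_i$ with zeros to length $L$, and collect the $\xi_i,y_i,\tilde e_i$ in matrices $\Xi,Y,E$. Given the past, $y_i$ is the image of independent signs under a linear map of norm at most $a+2\sqrt2/a\le2a$. So $Y$ is $2a$-sequential. Similarly $(u_i,a\xi_i-O_<y_i)$ is conditionally $4a$-subgaussian. By Lemma 10, $E$ is $\sqrt2$-sequential and $Z$ is $b$-sequential with $b=5a$. The Gram–Schmidt bases are nested, so $F=a\Xi-OY+E$ for a matrix $O$ with $\|O\|\le1$.

*Step 3: no step is irregular or fails.* The singular values of $\Xi$ lie within $C\sqrt L+t$ of $\sqrt R$ with probability at least $1-2e^{-ct^2}$ [15, Thm. 5.39]. Combining this with (4), the following hold except with probability $Ce^{-cR}$:

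- all singular values of $\Xi$ lie in $[0.9\sqrt R,1.1\sqrt R]$;
- $\|\Xi_T\|\le0.1\sqrt R$ whenever $|T|\le c_0R$;
- $\|E\|\le13\sqrt R=\kappa a\sqrt R/2$ and $\|Y\|\le\kappa a\sqrt R/2$.

These bounds and (5) hold together with probability at least $1-1/K$. Assume them. Then $\|F-a\Xi\|\le\kappa a\sqrt R$, and so

$$\sigma_{\min}(F)\ge0.8a\sqrt R,\qquad\|F\|\le1.2a\sqrt R,\qquad \|F_T\|\le0.2a\sqrt R\quad(|T|\le c_0R).\tag{7}$$

By (5) and the bound on intersections, $\|(U_<)_{P_i}\|^2\le2\rho K\le2R$. Hence every step is regular.

Suppose the rounding at step $i$ fails at coordinate $p$, with frozen set $\Phi$. On $\Phi$, the vectors $f_i$ and $a\xi_i$ differ by at least $a/2$ in each coordinate. So $|\Phi|\le4\kappa^2R$, and $T=\Phi\cup\{p\}$ has at most $c_0R$ elements.

By (7), $\sigma_{\min}((F_<)_{T^c})\ge0.6a\sqrt R$, and row $p$ of $F_<$ has norm at most $0.2a\sqrt R$. Thus some $h'$ supported off $T$ satisfies $F_<^T(e_p+h')=0$ and $\|h'\|\le1/3$ (for $i=1$ take $h'=0$). As $\|e_p+h'\|^2<2$, this contradicts failure.

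All entries of $F$ therefore have modulus at least 1, and (6) gives orthogonality. The remaining assertions follow from (5), $R\le2\rho K$ and $\|F\|^2\le3a^2\rho K$. Here we use that the off-diagonal part of a positive semidefinite matrix has norm at most that of the matrix. ∎

We now join such systems in pairs. Part (a) below says that the resulting vectors behave almost like flat vectors with disjoint supports, with an error that vanishes at $m=j$. Part (b) controls low orders.

**Lemma 12.** *There is an absolute constant $C_1$, and for each $\epsilon\in(0,1/10)$ a number $g_0(\epsilon)$, such that the following holds. Let $g,K$ be integers with $g_0\le g\le\sqrt K$, let $\mathcal I=\{j:0.9K<j\le K\}$, and let $\lambda_j\in[0,1]$ for $j\in\mathcal I$. In dimension at most $C_1\epsilon^{-4}gK$ there are orthonormal families $(v_j)_{j\in\mathcal I}$ and $(w_j)_{j\in\mathcal I}$, supported on two complementary sets of coordinates, such that $\psi_j=(v_j+w_j)/\sqrt2$ is $j$-sparse and:*

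*(a) for all $m\ge1$ and all $\mu_j\ge0$,*

$$\Big\|\sum_j\mu_j\psi_j\psi_j^T\Big\|_{(m)}\le\max_j\mu_j\phi_j(m),\qquad\phi_j(m):=1-(1-\epsilon)(1-m/j)_+;$$

*(b) for $1\le m\le\epsilon K$ and $u=m/K$,*

$$\Big\|\sum_j\lambda_j(v_jw_j^T+w_jv_j^T)\Big\|_{(m)}\le C_1\Big(\frac{\sqrt{u\log(1/u)}}{g}+u\log(1/u)\Big).$$

**Proof.** Let $\gamma=(\epsilon/7)^2$, take $\theta$ from Lemma 11, and take $g_0\ge2/\theta$ large. Partition $\mathcal I$ in two ways, by $\pi(j)=j\bmod g$ and by $\pi'(j)=\lfloor j/g\rfloor\bmod g$. Each pair $(\pi(j),\pi'(j))$ occurs at most $\ell:=2K/g^2$ times, so each class has at most $2K/g\le\theta K$ members.

Apply Lemma 11 to each nonempty class, independently and on its own set of $M$ coordinates, generating columns in increasing order of $j$. For the classes of $\pi$ (the left side), use support sizes $\lfloor j/2\rfloor$ and call the columns $z_j$. For those of $\pi'$ (the right side), use $\lceil j/2\rceil$ and call them $z_j'$.

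The event $\mathcal G$ that (i)–(iii) hold in all systems has probability at least $1-2/\sqrt K$. On $\mathcal G$ put $v_j=z_j/\|z_j\|$ and $w_j=\omega_jz_j'/\|z_j'\|$, where the $\omega_j$ are new independent random signs.

*Proof of (a), on $\mathcal G$.* Let $\Psi$ have columns $\psi_j$, with supports $S_j$. By (i)–(iii):

- $|S_j|=j$, and each nonzero entry of $\psi_j$ has square at least $1/(j+1+2\gamma K)\ge(1-4\gamma)/j$;
- two distinct supports share at most $2\gamma K$ indices;
- $\|\operatorname{offdiag}(\Psi_T^T\Psi_T)\|\le3\gamma$ for $|T|\le K$.

Fix $T$ with $|T|\le m\le K$. Then

$$t_j:=\|(\psi_j)_{T^c}\|^2\ge(1-4\gamma)\,|S_j\setminus T|/j\ge(1-4\gamma)(1-m/j)_+.\tag{8}$$

If $t_j<1/3$, then $|S_j\cap T|>0.58K$. Since the supports overlap little, this happens for at most one index. Call it $i$, choosing $i$ arbitrarily if there is none.

Given a coefficient vector $y$, let $y'$ be $y$ with its $i$th entry set to zero, and put $s=\sum_{j\ne i}t_jy_j^2\ge\|y'\|^2/3$. Since $\Psi^T\Psi=I$,

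$$\|(\Psi y')_{T^c}\|^2\ge s-3\gamma\|y'\|^2\ge(1-9\gamma)s.$$

The first inequality in (8), applied with $S_i$ in place of $T$, gives $\|(\psi_j)_{S_i}\|^2\le7\gamma$ for $j\ne i$. Hence $\|(\Psi y')_{S_i}\|^2\le10\gamma\|y'\|^2\le30\gamma s$, and

$$2\,\big|\langle y_i(\psi_i)_{T^c},(\Psi y')_{T^c}\rangle\big|\le2|y_i|\sqrt{30\gamma\,t_is}\le\sqrt{30\gamma}\,(t_iy_i^2+s).$$

Combining these estimates with (8) and $13\gamma+\sqrt{30\gamma}\le\epsilon$ gives

$$\|(\Psi y)_{T^c}\|^2\ge(1-\epsilon)\sum_jy_j^2(1-m/j)_+ .$$

Equivalently, $\Psi_T^T\Psi_T\preceq\operatorname{diag}(\phi_j(m))$. This is trivially true for $m>K$ as well. It yields $\|\Psi_T\operatorname{diag}(\sqrt{\mu_j})\|^2\le\max_j\mu_j\phi_j(m)$, which is (a).

*Proof of (b).* Put $X=\sum_j\lambda_jv_jw_j^T$. We must bound $x^TXy$ over $m$-sparse unit vectors $x$ on the left side and $y$ on the right side. Note that $M/K\le C\epsilon^{-4}\le Cu^{-4}$.

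First let $u>1/g$. Each system has at most $2m$ columns, and $m\ge\sqrt K$. Apply (4) with $t=m$ to all systems and all such $m$. Except with probability $2gKe^{-\sqrt K}$, every $m$-row submatrix of every system has squared norm at most $Cm\log(1/u)$. The systems on one side occupy disjoint rows and columns, and $\|z_j\|^2,\|z_j'\|^2\ge0.4K$ on $\mathcal G$. Cauchy–Schwarz now gives $|x^TXy|\le Cu\log(1/u)$.

Next let $u\le1/g$, and fix $x,y$. Let $\alpha_j$ and $\beta_j$ be the norms of $x$ and $y$ on the coordinates of the systems containing $z_j$ and $z_j'$. Then $\sum_j\alpha_j^2\beta_j^2\le\ell$.

Given all steps with index below $j$, the variables $\langle x,z_j\rangle$ and $\langle y,z_j'\rangle$ are independent, and they are $b\alpha_j$- and $b\beta_j$-subgaussian. For $0<s\le1/(2b^2)$, the conditional expectation of $\cosh(s\langle x,z_j\rangle\langle y,z_j'\rangle)$ is therefore at most

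$$(1-s^2b^4\alpha_j^2\beta_j^2)^{-1/2}\le\exp(s^2b^4\alpha_j^2\beta_j^2).$$

Averaging first over the signs $\omega_j$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{0.4Ks\,x^TXy}\big]\le\mathbb E\prod_j\cosh\big(s\langle x,z_j\rangle\langle y,z_j'\rangle\big)\le e^{s^2b^4\ell}.$$

Take $s=b^{-2}\min\{\sqrt{t/\ell},1/2\}$. By Markov's inequality, the probability that $\mathcal G$ holds and $x^TXy>5b^2(\sqrt{\ell t}+t)/K$ is at most $e^{-t}$.

At the cost of a factor 2, it suffices to consider $(9egM/m)^{2m}$ pairs $x,y$ taken from $1/4$-nets. Since $gM/m\le Cu^{-6}$, a choice $t=Cm\log(1/u)$ proves (b) for this $m$, except with probability $10^{-m}$.

The failure probabilities sum to at most $2/\sqrt K+2gKe^{-\sqrt K}+1/9$, which is less than 1 when $g_0$ is large. ∎

Theorem 5 follows by treating the high orders in geometric windows with Lemma 12, and the low orders with Lemma 9.

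**Proof of Theorem 5.** For $0\le t\le1$ we have $1+(1-\eta)t\le(1+t)(1-\eta t/2)\le(1+t)^{1-\eta/2}$. By (1), the sequence $(d_j+d_2)/j^{1-\eta/2}$ is therefore nonincreasing for $j\ge2$, and so

$$d_m\ge\tfrac12(m/j)^{1-\eta/2}d_j\qquad(2\le m\le j\le k).\tag{9}$$

For $j\ge2/\eta$ we have $(1-\eta)/(j-1)\le(1-\eta/2)/j$. In the same way, $(d_j+d_1)/j^{1-\eta/4}$ is nonincreasing for $j\ge2/\eta$.

Choose $\epsilon=\epsilon(\eta)$ so small that

$$\epsilon^{-\eta/4}\ge10\qquad\text{and}\qquad4C_1u^{\eta/2}\log(1/u)\le1\quad(0<u\le\epsilon).\tag{10}$$

Put $\Gamma=\max\{g_0(\epsilon),2C_1,2/(\epsilon\eta)\}$, and note that $\nu\ge k$.

*One window.* Let $K$ be an integer with $2\Gamma\sqrt\nu\le K\le k$, and put $g=\lceil\Gamma\sqrt{\nu/K}\rceil$. Then $g_0\le g\le2\Gamma\sqrt{\nu/K}\le\sqrt K$. Apply Lemma 12 with $\lambda_j=d_j/d_K$, and define

$$H_K=\begin{cases}\sum_{j\in\mathcal I}(d_j+d_1)\psi_j\psi_j^T-d_1I,& d_1\ge3\epsilon d_K,\\[2pt] \sum_{j\in\mathcal I}d_j(v_jw_j^T+w_jv_j^T),& d_1<3\epsilon d_K.\end{cases}$$

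In both cases $\|H_K\|=d_K$ and $H_K\psi_j=d_j\psi_j$. So $\|H_K\|_{(j)}\ge d_j$ for $j\in\mathcal I$. We claim that

$$\|H_K\|_{(m)}\le d_m\qquad(1\le m\le k).\tag{11}$$

The inequality $u^{1-\eta/4}\ge1-(1-9\epsilon)(1-u)$ holds at $u=1$ and, by (10), at $u=\epsilon$. By concavity it holds between them. Since $\epsilon K\ge2/\eta$, it follows that

$$d_j-d_m\le(1-9\epsilon)(1-m/j)(d_j+d_1)\qquad(\epsilon K\le m<j\le K).\tag{12}$$

*Case $d_1\ge3\epsilon d_K$.* As $H_K\succeq-d_1I$, Lemma 12(a) reduces (11) to $(d_j+d_1)\phi_j(m)\le d_m+d_1$ for $j\in\mathcal I$. This is clear for $m\ge j$, and it follows from (12) for $\epsilon K\le m<j$. For $m<\epsilon K$ we have $\phi_j(m)\le3\epsilon$, so the left side is at most $6\epsilon d_K\le2d_1$.

*Case $d_1<3\epsilon d_K$.* Let $P=\sum_jd_j\psi_j\psi_j^T$, and let $J$ change the signs of the coordinates on the right side. Then $H_K=P-JPJ$ is a difference of positive semidefinite matrices, so $\|H_K\|_{(m)}\le\|P\|_{(m)}$.

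By (9), $d_1\le7\epsilon d_j$ for $j\in\mathcal I$. As $(1-9\epsilon)(1+7\epsilon)\le1-\epsilon$, inequality (12) and monotonicity give $d_j\phi_j(m)\le d_m$ for $m\ge\epsilon K$. Lemma 12(a) proves (11) in this range.

The case $m=1$ holds because $H_K$ has zero diagonal. For $2\le m<\epsilon K$ and $u=m/K$, the definition of $\nu$ together with (9) and (10) gives

$$C_1d_K\frac{\sqrt{u\log(1/u)}}{g}\le C_1d_m\frac{\sqrt{\nu/K}}{g}\le\frac{d_m}2,\qquad C_1d_K\,u\log(1/u)\le\frac{d_Ku^{1-\eta/2}}4\le\frac{d_m}2 .$$

Lemma 12(b) completes the proof of (11).

*All windows.* Let $K_0=k$ and $K_{i+1}=\lfloor0.9K_i\rfloor$, stopping at the first term $k'<2\Gamma\sqrt\nu$. Let $H$ be the direct sum of the matrices $H_{K_i}$ for the earlier terms and the matrix of Lemma 9 for $(d_1,\dots,d_{k'})$. Then $\|H\|=d_k<1$ and $\|H\|_{(m)}=d_m$ for all $m\le k$. Its order is at most

$$4\Gamma^2\nu+2C_1\epsilon^{-4}\Gamma\sum_i\sqrt{\nu K_i}\le C(\eta)\nu .$$

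Take $D=(I+H)^{1/2}$. The assertion about $B$ follows from the rule for direct sums. ∎

**Proof of Theorem 6.** Let $n_*$ be the maximum in (2), so that $k\le\nu\le n_*$. If $C'(\eta)$ is large, then $k\le n/2$ and the matrix $D$ of Theorem 5 has order $r\le n/2$.

Let $B$ be an $(n-r)\times(N-r)$ matrix as in Theorem 1. It has $\delta_1^B=0$. For large $C'(\eta)$, Theorem 1 gives $\mathbb P(\delta_j^B>d_j)\le2^{-j}$ for $2\le j\le k$. So some $B$ has $\delta_j^B\le d_j$ for all $j\le k$, and $A=B\oplus D$ is as required. ∎

**Proof of Corollary 7.** Since $\log(eN/j)\le\log(ek/j)\log(eN/k)$ for $j\le k\le N$, the maximum in (2) is at most $\eta^{-2}k\log(eN/k)$. ∎

Finally, we show that a step of the fastest possible growth, followed by a flat step, can force a whole block to split off from the Gram matrix.

**Proof of Theorem 8.** Part (a) is Lemma 9. For the other parts, let $\mathcal J\subset\{4,\dots,k\}$ contain no two consecutive integers. Put $d_1=d_2=d_3=\delta>0$, and for $j\ge4$ put

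$$d_j=d_{j-1}+\frac{d_{j-1}+\delta}{j-1}\quad(j\in\mathcal J),\qquad d_j=d_{j-1}\quad(j\notin\mathcal J).$$

This sequence is $0$-admissible when $\delta$ is small enough that $d_k<1$. We claim that any $A$ attaining it satisfies

$$\operatorname{rank}A\ge1+\sum_{j\in\mathcal J}j.\tag{13}$$

Form a graph on the columns of $A$ by joining two columns when they are not orthogonal. Fix $j\in\mathcal J$, and take $H,x,S$ as in the proof of Proposition 4. The value of $d_j$ forces equality in (3).

The matrix $G=H+\delta I$ is nonnegative on 3-sparse vectors, because $d_3=\delta$. Equality in the second part of (3) therefore gives $y^TGy=0$ for each $y=x_pe_p-x_qe_q$ with $p,q\in S$. Considering the principal submatrices of order 3 that contain $p$ and $q$, we obtain $Gy=0$. Hence

$$x_p\,Ge_p=Gx/j\qquad(p\in S).\tag{14}$$

By extremality, $Gx=(d_j+\delta)x$ on $S$. So (14) shows that $S$ is a clique. If $j<k$, then $d_{j+1}=d_j$, and $x$ remains extremal when any one index is added to $S$. Thus $Gx$ vanishes off $S$, and by (14), $S$ is a connected component. Likewise, since $d_1=d_2$, a column that realizes $d_1$ is an isolated vertex.

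These cliques have different sizes, and all but possibly the largest are components. They therefore lie in different components. The Gram matrix of their union is block diagonal, and each block is nonsingular because $d_k<1$. This proves (13).

For (b), let $\mathcal J$ consist of all $j\in\{4,\dots,k\}$ with the parity of $k$. The right side of (13) is $r_k-1$ for even $k$ and $r_k-3$ for odd $k$.

For (c), take $\delta=0.1$ and let $\mathcal J$ be the even integers in $(k/2,k]$. Then $d_k+\delta\le2\delta\prod_{k/2<j\le k}\frac j{j-1}=4\delta$, while $\sum_{j\in\mathcal J}j\ge3k^2/16$. ∎

## IV. Conclusions

The RICs of any matrix are nondecreasing and obey the growth limit (1) with $\eta=0$. For sequences below one that keep a fixed margin from this limit, exact values at all orders cost only a constant factor more rows than the random matrix bound requires for upper estimates. Without the margin, exact values can require a number of rows quadratic in the sparsity.

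Our construction is probabilistic, and we have not optimized $C(\eta)$. Theorem 8 shows that no bound of the same form holds at $\eta=0$, and the best dependence on $\eta$ remains open.

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[3] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inform. Theory*, vol. 60, no. 1, pp. 122–132, 2014.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[5] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.

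[6] T. T. Cai and A. Zhang, "Sharp RIP bound for sparse signal and low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, vol. 35, no. 1, pp. 74–93, 2013.

[7] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," arXiv:1211.0665, 2012.

[8] J. D. Blanchard, C. Cartis, and J. Tanner, "Decay properties of restricted isometry constants," *IEEE Signal Process. Lett.*, vol. 16, no. 7, pp. 572–575, 2009.

[9] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inform. Theory*, vol. 55, no. 5, pp. 2203–2214, 2009.

[10] "Exactly computing block restricted isometry constants with Young tableaux," arXiv:2612.19502, 2026.

[11] G. Blekherman, S. S. Dey, K. Shu, and S. Sun, "Hyperbolic relaxation of $k$-locally positive semidefinite matrices," arXiv:2012.04031, 2020.

[12] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, no. 5, pp. 1573–1582, 2015.

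[13] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," in *Proc. 50th ACM Symp. Theory of Computing*, 2018.

[14] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inform. Theory*, vol. 56, no. 7, pp. 3491–3501, 2010.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012, pp. 210–268.
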